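\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=3cm]{geometry}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\dd}{\mathrm d}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bB}{\mathbf B}
\newcommand{\bF}{\mathbf F}
\newcommand{\bA}{\mathbf A}
\newcommand{\be}{\mathbf e}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\title{Monotone Runs of SDEs with Multiplicative Noise:\\ Exact Rates and a Sharp Regularity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lindner, Schmei\ss{}er, Trolldenier and Wegener showed that, for a stochastic differential equation (SDE) with additive noise sampled at a small step $\delta$, the first monotone run has an approximately geometric length, and that the mean run length of an ergodic path is close to $2$. They asked what happens for more general SDEs. We extend both results to multiplicative noise and determine the errors. For locally Lipschitz coefficients and a $C^2$ noise amplitude, the first $J$ run lengths are within $O(J\delta)$ of independent geometric variables in total variation. The leading error term is given by one explicit constant $K$, and for $K\ne0$ the approximation holds exactly when $J\delta\to0$. The same constant gives the bias $4K\delta/\pi$ of the mean run length, for which we prove a central limit theorem with no relation between step size and sample size. For stationary solutions the limit $2$ persists with merely measurable coefficients, but the rates do not. For scalar periodic equations we characterize each algebraic rate, and we show that the central limit theorem holds if and only if the $L^2$ modulus of continuity of the diffusion coefficient is $o(\sqrt y)$.
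\end{abstract}

\noindent\textbf{AMS-Classification:} 60H10, 60F05, 60J60, 62M05

\section{Introduction}

A diffusion model often describes observations only over a limited range of time scales. The usual estimators are then biased unless the data are thinned at a suitable rate \cite{PS07}, and this rate is rarely known. Lindner, Schmei\ss{}er, Trolldenier and Wegener \cite{LSTW26} proposed to read it off from the \emph{monotone runs} of the data, i.e., the maximal blocks of consecutive increments of equal sign. We study these runs for the SDE
\begin{equation}\label{sde}
\dd\bX_t=\bF(\bX_t)\,\dd t+\bA(\bX_t)\,\dd\bW_t ,
\end{equation}
where $\bF\colon\R^d\to\R^d$, $\bA\colon\R^d\to\R^{d\times m}$, and $\bW$ is an $m$-dimensional Brownian motion. Only the last component $X$ of $\bX$ is observed. Let $F$ be the last component of $\bF$, and write the last row of $\bA$ as $A\be^\top$ with a unit vector $\be$. We assume $A>0$, but $\bA$ may be degenerate. With the scalar Brownian motion $W=\int\be(\bX_t)\cdot\dd\bW_t$,
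\begin{equation}\label{comp}
\dd X_t=F(\bX_t)\,\dd t+A(\bX_t)\,\dd W_t .
\end{equation}

Let $T_1,T_2,\dots$ be the run lengths of $(X_{n\delta})_{n\ge0}$. For constant $\bA$ and locally Lipschitz $\bF$ with $F$ of polynomial growth, \cite[Theorem 2.2]{LSTW26} states that $P(T_1=\ell)\to2^{-\ell}$ as $\delta\to0$. For stationary solutions with ergodic skeleton chains, \cite[Theorem 2.3]{LSTW26} adds that $\lim_{\delta\to0}\lim_{J\to\infty}J^{-1}\sum_{j\le J}T_j=2$. No rates are stated. The extension to other SDEs and the construction of asymptotic confidence intervals are left open there.

The proportion of sign changes is also known as the turning rate \cite{Ban19}; a central limit theorem for series whose increments form a linear process is given in \cite{BMS25}. For It\^o processes, Bardet and Surgailis \cite{BS11} obtained the rate $n^{-1/3}$ for a related ratio of consecutive increments, and remarked that the number of sign changes should behave similarly. The general fixed-horizon theory of functionals of increments is in \cite{JP12}. Gerhold et al.\ \cite{GKPS15} proved a functional small-time central limit theorem, and the bound $P(X_t>X_0)=\frac12+O(\sqrt t)$ for bounded drift and deterministic diffusion coefficient. The $\sqrt t$ term for stochastic volatility models is known from the asymptotics of digital options, see, e.g., \cite{EFGR19,Fuk26}.

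For run lengths the $\sqrt\delta$ term cancels, and we identify the next one. It depends on the model only through one constant $K$, defined in \eqref{K}. For the first run,
\[
P(T_1=\ell)=2^{-\ell}\Bigl(1+\frac{K\delta}{\pi}\,\ell(\ell-3)\Bigr)+o(\delta).
\]
Theorem \ref{thm:law} gives such an expansion for the joint law of the first $J$ runs, uniformly as $J\delta\to0$. Theorem \ref{thm:mean} shows that the mean run length among $N$ increments of an ergodic path is
\[
2+\frac{4K\delta}{\pi}+\frac{2\zeta_N}{\sqrt N}+o_P\bigl(\delta+N^{-1/2}\bigr),\qquad \zeta_N\Rightarrow\mathcal N(0,1),
\]
however $N\to\infty$ and $\delta\to0$. Theorem \ref{thm:rough} gives necessary and sufficient conditions on a rough scalar diffusion coefficient for each algebraic rate and for the central limit theorem. We know of no earlier versions of these three results. The qualitative Theorem \ref{thm:univ}, which contains both theorems of \cite{LSTW26}, and Theorem \ref{thm:mean}(a) use only standard techniques.

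The results are stated in Subsection \ref{sec:res} and proved in Subsection \ref{sec:proofs}. Section \ref{sec:est} draws a consequence for the subsampling indicator of \cite{LSTW26}, and Section \ref{sec:fiber} computes $K$ for the fiber lay-down model.

\section{Analytical results}

Throughout, $\bF$ and $\bA$ are Borel, $A>0$ everywhere, and $\bX$ is a continuous, possibly weak, solution of \eqref{sde} for all $t\ge0$, with filtration $(\mathcal F_t)$. We call the solution \emph{stationary} if $\bX$ modulo $\Gamma$ is stationary for some discrete group $\Gamma\subset\R^d$ of periods of the coefficients. The usual case is $\Gamma=\{0\}$; other choices allow for angular variables. We call the solution \emph{ergodic} if this continuous-time process is ergodic.

Let $\Delta X_n=X_{n\delta}-X_{(n-1)\delta}$, $s_n=\sgn\Delta X_n$ and $S_n=s_1+\dots+s_n$. As in \cite{LSTW26}, put
\[
R_0=0,\qquad R_j=\min\{n>R_{j-1}:s_ns_{n+1}<0\},\qquad T_j=R_j-R_{j-1},
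\]
with $T_j=\infty$ if $R_j=\infty$. Let $d_J(\delta)$ be the total variation distance between the law of $(T_1,\dots,T_J)$ and that of $J$ independent geometric variables with parameter $1/2$. The mean run lengths among $N$ increments and along the whole path are
\[
L_{N,\delta}=\frac{N}{1+\#\{n<N:s_ns_{n+1}<0\}},\qquad L_\delta=\lim_{J\to\infty}\frac1J\sum_{j=1}^JT_j .
\]
Each result will say which of the following conditions it uses.

\begin{assumption}\ 
\begin{itemize}
\item[(L)] $\bF$ and $\bA$ are locally Lipschitz, and $A\in C^2$.
\item[(G)] The function $1/A$, the second derivatives of $A$, and the Lipschitz constants of $\bF$ and $\bA$ on the unit ball around $\mathbf x$ grow at most polynomially in $\mathbf x$. Moreover, $\sup_{t\le1}\E\|\bX_t\|^p<\infty$ for all $p$.
\item[(D)] $F$ and $\bA$ are almost surely differentiable at $\bX_0$.
\end{itemize}
\end{assumption}

Under (L), condition (D) is automatic if $\bX_0$ has a density. Let $D\varphi=\be\cdot\bA^\top\nabla\varphi$ be the derivative in the direction of the noise that drives $X$, and define
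\begin{equation}\label{K}
h=\frac FA-\frac12D\log A,\qquad \kappa=h^2+Dh,\qquad K=\E\,\kappa(\bX_0).
\end{equation}

\subsection{Joint distribution and mean of the lengths of monotone runs}\label{sec:res}

We start with the limits, which need very little.

\begin{theorem}[Limits without smoothness or ergodicity]\label{thm:univ}\ 
\begin{itemize}
\item[(a)] Suppose that $A$ is continuous and $F$ is locally bounded, or that the solution is stationary. Then $d_J(\delta)\to0$ as $\delta\to0$, for every $J$.
\item[(b)] If the solution is stationary, then $L_{N,\delta}\to2$ in probability as $N\to\infty$ and $\delta\to0$ in any manner. Moreover, $L_\delta\in[1,\infty]$ exists almost surely, and $L_\delta\to2$ in probability.
\end{itemize}
\end{theorem}

If the skeleton chains are ergodic, then $L_\delta$ is deterministic and (b) yields \cite[Theorem 2.3]{LSTW26}. For our main result, let $\ell\in\N^J$, $|\ell|=\ell_1+\dots+\ell_J$, and
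\[
Q(\ell)=\Bigl((-1)^J+\sum_{j=1}^J(-1)^{j-1}\ell_j\Bigr)^2-1-|\ell|,\qquad c_J=\frac1J\sum_{\ell\in\N^J}2^{-|\ell|}|Q(\ell)| .
\]

\begin{theorem}[Joint distribution of the first $J$ runs]\label{thm:law}
Assume (L). Then $d_J(\delta)\to0$ whenever $J\delta\to0$. Suppose in addition that $\bX_0$ is bounded or that (G) holds.
\begin{itemize}
\item[(a)] There is a constant $C$ such that $d_J(\delta)\le CJ\delta$ for all $J$ and $\delta$.
\item[(b)] If (D) holds, then, uniformly in $J$ and $\delta$ as $J\delta\to0$,
\begin{equation}\label{main}
\sum_{\ell\in\N^J}\Bigl|P\bigl((T_1,\dots,T_J)=\ell\bigr)-2^{-|\ell|}\Bigl(1+\frac{K\delta}{\pi}Q(\ell)\Bigr)\Bigr|=o(J\delta)
\end{equation}
and
\begin{equation}\label{tv}
d_J(\delta)=\frac{c_J|K|}{2\pi}\,J\delta+o(J\delta).
\end{equation}
Here $c_1=3$, $c_J\to8/\sqrt{2\pi e}$ and $\inf_Jc_J>0$. If $K\neq0$, $J=J(\delta)$ and $\delta\to0$, then $d_J(\delta)\to0$ if and only if $J\delta\to0$.
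\end{itemize}
\end{theorem}

\begin{theorem}[Mean length of monotone runs in a single path]\label{thm:mean}
Assume (L), and let $N\to\infty$ and $\delta\to0$.
\begin{itemize}
\item[(a)] If $N\delta$ stays bounded, then $\sqrt N(L_{N,\delta}-2)\Rightarrow\mathcal N(0,4)$ for every initial distribution.
\item[(b)] If (G) and (D) hold and the solution is stationary, then, with no relation between $N$ and $\delta$,
\[
L_{N,\delta}=2+\frac{4\delta}{\pi}K_{N,\delta}+\frac{2\zeta_N}{\sqrt N}+o_P\bigl(\delta+N^{-1/2}\bigr),
\]
where $K_{N,\delta}=N^{-1}\sum_{n=0}^{N-1}\kappa(\bX_{n\delta})$ and $\zeta_N\Rightarrow\mathcal N(0,1)$. If the solution is also ergodic, then $K_{N,\delta}$ can be replaced by $K$, and $L_\delta=2+4K\delta/\pi+o_P(\delta)$. In that case, if $K\ne0$, the conclusion of (a) holds if and only if $N\delta^2\to0$.
\end{itemize}
\end{theorem}

For example, the stationary Ornstein--Uhlenbeck process with $F(x)=-\lambda x$ has $K=-\lambda/2$.

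The last result determines how much regularity is needed in dimension one. Let $d=m=1$, and let $F$, $A$ and $1/A$ be bounded, Borel and $1$-periodic. Equation \eqref{comp} then has a weak solution that is unique in law \cite[Section 5.5]{KS91}. Modulo $1$ it has the invariant distribution
\[
\mu(\dd x)\propto \frac{w(x)}{A(x)^2}\,\dd x,\qquad w(x)=\int_x^{x+1}\exp\Bigl(-\int_x^y\frac{2F}{A^2}\Bigr)\dd y,
\]
since $w'-2Fw/A^2$ is constant. Put
\[
\omega(y)=\Bigl(\int_0^1|A(x+y)-A(x)|^2\,\dd x\Bigr)^{1/2}.
\]

\begin{theorem}[Rough diffusion coefficients]\label{thm:rough}
In this scalar periodic setting let $X_0\sim\mu$. Then $L_\delta$ is deterministic, and the following hold as $\delta,y\downarrow0$.
\begin{itemize}
\item[(a)] For each $\beta\in(0,1]$, $L_\delta-2=O(\delta^\beta)$ if and only if $\omega(y)=O(y^\beta)$.
\item[(b)] Fix $t_*>0$ and let $N=\lfloor t_*/\delta\rfloor$. Then $\sqrt N(L_{N,\delta}-2)\Rightarrow\mathcal N(0,4)$ if and only if $\omega(y)=o(\sqrt y)$.
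\end{itemize}
\end{theorem}

\begin{remark}
The condition in (b) holds if $A$ is H\"older continuous of order greater than $1/2$, or continuous and of bounded variation on $[0,1]$. It fails if $A$ has a jump. It also fails for the $1/2$-H\"older function $A(x)=5+\sum_{j\ge0}2^{-j/2}\cos(2^{j+1}\pi x)$, for which $\omega(y)^2\ge4y$ at $y=2^{-j-1}$. In all these cases $L_\delta\to2$.
\end{remark}

\subsection{Derivation of the analytical results}\label{sec:proofs}

Theorem \ref{thm:univ} follows by comparing the signs with those of the increments of $W$. For the finer results we first expand the conditional mean of one sign, and then determine what the past signs reveal about the state. Theorem \ref{thm:rough} rests on a separate lemma.

\begin{proof}[Proof of Theorem \ref{thm:univ}]
Write $A_t=A(\bX_t)$ and $F_t=F(\bX_t)$, and let $t_0=(n-1)\delta$. Then
\[
\frac{\Delta X_n}{A_{t_0}}-\Delta W_n=\int_{t_0}^{t_0+\delta}\frac{F_t}{A_{t_0}}\dd t+\int_{t_0}^{t_0+\delta}\Bigl(\frac{A_t}{A_{t_0}}-1\Bigr)\dd W_t .
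\]
A continuous local martingale with $M_0=0$ satisfies $P(|M_t|>x)\le y/x^2+P(\langle M\rangle_t>y)$. Also $P(|\Delta W_n|\le2\eta\sqrt\delta)\le2\eta$. Hence, for every $\eta>0$, $P(s_n\ne\sgn\Delta W_n)$ is at most
\begin{equation}\label{couple}
3\eta+P\Bigl(\int_{t_0}^{t_0+\delta}\frac{|F_t|}{A_{t_0}}\dd t>\eta\sqrt\delta\Bigr)+P\Bigl(\int_{t_0}^{t_0+\delta}\Bigl(\frac{A_t}{A_{t_0}}-1\Bigr)^2\dd t>\eta^3\delta\Bigr).
\end{equation}
If $A$ is continuous and $F$ is locally bounded, both probabilities tend to $0$ for fixed $n$. In the stationary case they do not depend on $t_0$. By Lebesgue's differentiation theorem and Fubini's theorem they tend to $0$ for almost every fixed $t_0$, hence for all. So in that case $\eta_\delta:=\sup_nP(s_n\neq\sgn\Delta W_n)\to0$.

The signs of the $\Delta W_n$ are fair coin tosses, whose run lengths are independent and geometric. The first $J$ of these runs are determined by the first $n$ tosses with probability close to $1$ if $n$ is large. This proves (a).

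The number of sign changes in $N$ fair tosses is binomial with parameters $N-1$ and $1/2$. In the stationary case we therefore get
\[
\E|1/L_{N,\delta}-1/2|\le2\eta_\delta+N^{-1/2}.
\]
By Birkhoff's theorem, $1/L_{N,\delta}$ converges almost surely as $N\to\infty$. As in \cite{LSTW26}, evaluation along $N=R_J$ identifies the limit as $1/L_\delta$; if some $R_J$ is infinite, both are $0$. This proves (b).
\end{proof}

From now on let
\[
\eps=\sqrt{2\delta/\pi},\qquad \E_i=\E[\,\cdot\mid\mathcal F_{i\delta}],\qquad f_i=\E_{i-1}s_i .
\]
We write $U=O_*(r)$ if $\|U\|_p\le C_pr$ for all $p<\infty$, and $U=o_*(r)$ if $\|U\|_p/r\to0$ for all $p<\infty$. Both relations are preserved by conditional expectations. If $U=O_*(r)$ and $U/r\to0$ in probability, then $U=o_*(r)$.

Assume (L) and (G), and let $\varphi$ have local Lipschitz constants of polynomial growth. The Burkholder--Davis--Gundy inequality gives $\varphi(\bX_t)-\varphi(\bX_s)=O_*(|t-s|^{1/2})$ for $s,t\le1$, and $\bX_t-\bX_0=\bA(\bX_0)\bW_t+O_*(t)$. If $\varphi$ is almost surely differentiable at $\bX_0$, it follows that
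\begin{equation}\label{taylor}
\varphi(\bX_t)=\varphi(\bX_0)+(\bA^\top\nabla\varphi)(\bX_0)\cdot\bW_t+o_*(\sqrt t),\qquad t\to0 .
\end{equation}

The leading term in the next lemma is the digital option correction mentioned in the introduction. What we need is the size of the remainder.

\begin{lemma}\label{lem:one}
Assume (L) and (G). For $i\delta\le1$ we have $s_i\ne0$ almost surely and, uniformly in $i$ as $\delta\to0$,
\begin{align}
\rho_i:=f_i-\eps h(\bX_{(i-1)\delta})&=O_*(\delta),\label{rho}\\
\E_{i-1}[s_i\,\Delta\bW_i]&=\eps\,\be(\bX_{(i-1)\delta})+o_*(\sqrt\delta).\label{sW}
\end{align}
If (D) holds, then $\rho_i=o_*(\delta)$ for each fixed $i$.
\end{lemma}

\begin{proof}
Let $t_0=(i-1)\delta$. For $r\in[0,1]$ put
\[
Y_r=\frac{X_{t_0+\delta r}-X_{t_0}}{\sqrt\delta\,A(\bX_{t_0+\delta r})},\qquad
\bB_r=\frac{\bW_{t_0+\delta r}-\bW_{t_0}}{\sqrt\delta},\qquad
B_r=\frac{W_{t_0+\delta r}-W_{t_0}}{\sqrt\delta}.
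\]
Then $s_i=\sgn Y_1$ and $Y_r=O_*(1)$. Dividing by the current value of $A$ has the advantage that the diffusion coefficient of $Y$ equals $1$ at $Y=0$, where the sign is singular. With $\mathcal L$ the generator of \eqref{sde}, define
\[
\gamma=\bA^\top\nabla\log A,\qquad g=\be\cdot\gamma,\qquad b=F/A-g,\qquad c=A\,\mathcal L(1/A),
\]
so that $h=b+g/2$. In this proof a subscript $r$ on these functions means evaluation at $\bX_{t_0+\delta r}$. By It\^o's formula,
\begin{equation}\label{Y}
\dd Y_r=\dd B_r+\sqrt\delta\,(b_r\,\dd r-Y_r\gamma_r\cdot\dd\bB_r)+\delta c_rY_r\,\dd r .
\end{equation}
Hence $Y_r-B_r=O_*(\sqrt\delta)$ and $Y_1-\be(\bX_{t_0})\cdot\bB_1=O_*(\sqrt\delta)$. So $s_i=\sgn(\be(\bX_{t_0})\cdot\bB_1)$ with probability tending to $1$, uniformly in $i$. This gives \eqref{sW}, since $\E[\sgn(\be\cdot\bB_1)\bB_1]=\sqrt{2/\pi}\,\be$ for every unit vector $\be$.

If $v_r+\frac12v_{yy}=0$, then by \eqref{Y} the drift of $v(r,Y_r)$ is
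\begin{equation}\label{drift}
\sqrt\delta\,\bigl(b_rv_y-g_rY_rv_{yy}\bigr)+\delta\bigl(c_rY_rv_y+\tfrac12\|\gamma_r\|^2Y_r^2v_{yy}\bigr).
\end{equation}
First take $v=\bigl(\frac{\eta}{\eta+1-r}\bigr)^{1/2}\exp\bigl(-\frac{y^2}{2(\eta+1-r)}\bigr)$ with $\eta\in(0,1)$. The $L^1$ norm of \eqref{drift} is at most $C\sqrt\eta/(\eta+1-r)$. Therefore
\[
P(Y_1=0)\le\E v(1,Y_1)\le\sqrt\eta+C\sqrt\eta\log(1+1/\eta),
\]
and $\eta\to0$ shows that $s_i\neq0$ almost surely.

Now take $v=2\Phi(z)-1$ with $z=y/\sqrt{1-r}$, where $\Phi$ and $\phi$ are the standard normal distribution function and density. Put
\[
k_1=v_y=\frac{2\phi(z)}{\sqrt{1-r}},\quad k_2=-yv_{yy}=\frac{2z^2\phi(z)}{\sqrt{1-r}},\quad k_3=yv_y=2z\phi(z),\quad k_4=\tfrac12y^2v_{yy}=-z^3\phi(z).
\]
Then \eqref{drift} has $L^1$ norm $O((1-r)^{-1/2})$. Letting $r\uparrow1$ in It\^o's formula gives
\[
f_i=\int_0^1\E_{i-1}\Bigl[\sqrt\delta\,(b_rk_1+g_rk_2)(r,Y_r)+\delta\,(c_rk_3+\|\gamma_r\|^2k_4)(r,Y_r)\Bigr]\dd r .
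\]
The Brownian motion $B$ is independent of $\mathcal F_{t_0}$, and $\E k_1(r,B_r)=\sqrt{2/\pi}$, $\E k_2(r,B_r)=r\sqrt{2/\pi}$. Consequently $\rho_i=\delta\int_0^1\E_{i-1}Z_r\,\dd r$, where
\begin{align*}
Z_r={}&\delta^{-1/2}\bigl(b_rk_1(r,Y_r)-b_0k_1(r,B_r)\bigr)+\delta^{-1/2}\bigl(g_rk_2(r,Y_r)-g_0k_2(r,B_r)\bigr)\\
&+(c_rk_3+\|\gamma_r\|^2k_4)(r,Y_r).
\end{align*}

Every Schwartz function $\psi$ satisfies $|\psi(z')-\psi(z)|\le C|z'-z|/(1+|z|)$. To see this, use the mean value theorem if $|z'-z|\le(1+|z|)/2$, and boundedness otherwise. Hence, for $j=1,2$,
\[
|k_j(r,Y_r)-k_j(r,B_r)|\le\frac{C\,|Y_r-B_r|}{(1-r)(1+|B_r|/\sqrt{1-r})}.
\]
We have $\E(1+|B_r|/\sqrt{1-r})^{-2}\le C\sqrt{1-r}$, and $b_r-b_0$ and $g_r-g_0$ are $O_*(\sqrt\delta)$. The conditional Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{dom}
\|\E_{i-1}Z_r\|_p\le C_p(1-r)^{-3/4},
\end{equation}
which proves \eqref{rho}.

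Finally assume (D), and fix $i$ and $r<1$. In the following, coefficients without a subscript are evaluated at $\bX_0$. Put $\tilde B=\be\cdot\bB$ and $V_r=br-\int_0^r\tilde B_u\,\gamma\cdot\dd\bB_u$. Both $Y_r$ and $B_r$ equal $\tilde B_r+o_*(1)$, and \eqref{Y} gives $\delta^{-1/2}(Y_r-B_r)=V_r+o_*(1)$. Applying \eqref{taylor} to $b$ and $g$ at the times $t_0$ and $t_0+\delta r$, we obtain
\begin{align*}
Z_r={}&(\bA^\top\nabla b\cdot\bB_r)\,k_1+(\bA^\top\nabla g\cdot\bB_r)\,k_2+(b\,\partial_yk_1+g\,\partial_yk_2)V_r\\
&+ck_3+\|\gamma\|^2k_4+o_*(1),
\end{align*}
where all $k_j$ are evaluated at $(r,\tilde B_r)$. The functions $k_1,k_2$ are even in $y$, the functions $k_3,k_4$ are odd, and $V_r$ is invariant under $\bB\mapsto-\bB$. So each displayed term changes sign under $\bB\mapsto-\bB$, and $\E_{i-1}Z_r=o_*(1)$. Dominated convergence, justified by \eqref{dom}, yields $\rho_i=o_*(\delta)$.
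\end{proof}

Since $f_i=O_*(\sqrt\delta)$, Burkholder's inequality shows that
\begin{equation}\label{sums}
S_n=O_*(\sqrt n)\quad\text{and}\quad\sum_{j<n}s_js_{j+1}=O_*(\sqrt n)\qquad\text{for }n\delta\le1 .
\end{equation}
Let $\mathcal G_k=\mathcal F_0\vee\sigma(s_1,\dots,s_k)$, $h_0=h(\bX_0)$ and $h_0'=Dh(\bX_0)$. The next lemma uses a replacement argument of Lindeberg type.

\begin{lemma}\label{lem:filter}
Assume (L) and (G), and let $m_i=\E[s_i\mid\mathcal G_{i-1}]$. Then $m_i=\eps h_0+O_*(\delta\sqrt i)$ for $i\delta\le1$. If (D) holds, then
\[
m_i=\eps h_0+\eps^2h_0'S_{i-1}+o_*(\delta\sqrt i)\qquad\text{uniformly as }i\delta\to0 .
\]
\end{lemma}

\begin{proof}
We have $m_i=\E[\eps h(\bX_{(i-1)\delta})+\rho_i\mid\mathcal G_{i-1}]$, so the first claim follows from \eqref{rho}. Under (D), $\rho_i=o_*(\delta\sqrt i)$ uniformly as $i\delta\to0$: use \eqref{rho} for large $i$, and the last part of Lemma \ref{lem:one} for the finitely many others.

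Let $\be_0=\be(\bX_0)$ and $U_k=\bW_{k\delta}-\eps\be_0S_k$. By \eqref{taylor} applied to $h$, it remains to prove that
\begin{equation}\label{filter}
\E[U_k\mid\mathcal G_k]=o_*(\sqrt{k\delta})\qquad\text{as }k\delta\to0.
\end{equation}
By \eqref{sums}, $U_k=O_*(\sqrt{k\delta})$. It therefore suffices to show that $\E[\varphi U_k]=o(\sqrt{k\delta})$, uniformly over $\mathcal G_k$-measurable $\varphi$ with $|\varphi|\le1$.

Write $\varphi$ as an $\mathcal F_0$-measurable random function of $(s_1,\dots,s_k)$ with values in $[-1,1]$. Let $\varphi_i$ be the uniform average of this function over its last $k-i$ arguments. Then $|\varphi_i|\le1$, $\varphi_k=\varphi$, and $\varphi_i=\varphi_{i-1}+\psi_is_i$ with $\mathcal G_{i-1}$-measurable $\psi_i$. For $\Psi=\sum_{i\le k}\E\psi_i^2$ we find
\[
\Psi=\E\varphi_k^2-\E\varphi_0^2-2\sum_{i\le k}\E[\varphi_{i-1}\psi_if_i]\le1+C\sqrt{\Psi k\delta},
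\]
so $\Psi\le C$. Summing the increments of $\varphi_iU_i$ gives
\[
\E[\varphi U_k]=\sum_{i\le k}\E\Bigl[-\eps\varphi_{i-1}f_i\be_0+\psi_if_iU_{i-1}+\psi_i\bigl(\E_{i-1}[s_i\Delta\bW_i]-\eps\be_0\bigr)\Bigr].
\]
The first terms sum to $O(k\delta)$. By the Cauchy--Schwarz inequality and $\Psi\le C$, so do the second terms. In the third terms the bracket is $o_*(\sqrt\delta)$ uniformly in $i\le k$, by \eqref{sW}. They therefore sum to $\sqrt\Psi\,o(\sqrt{k\delta})$. This proves \eqref{filter}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:law}]
First assume (L), (G) and (D). Let $\theta=J\delta$ be small, and put
\[
n=\lfloor J\theta^{-1/4}\rfloor,\qquad t=n\delta\le\theta^{3/4},\qquad\tau=R_J+1 .
\]
Then $n\ge4J$ and $n\ge\delta^{-1/4}/2$. The variable $\tau$ is a stopping time for the signs, and $(s_1,\dots,s_\tau)$ determines $(T_1,\dots,T_J)$. Let $P^0$ be the law of fair coin tosses.

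\emph{Step 1: tails.} If $\tau\ge i\ge4J$, then $\sum_{j\le i-2}s_js_{j+1}\ge i-2J\ge i/2$. By \eqref{sums},
\begin{equation}\label{tail}
P(\tau\ge i)\le C_p\,i^{-p}\qquad\text{for all $p$ and }4J\le i\le1/\delta .
\end{equation}
Under $P^0$ the same bound holds for all $i\ge4J$. In particular, $P(\tau>n)$ and $\E^0[1+\tau^2;\tau>n]$ are $O(\delta^2)$.

\emph{Step 2: comparison with an explicit law.} Let $H=1+|h_0|+|h_0'|$ and $\Omega_0=\{H\le t^{-1/4}\}$. Since $H$ has all moments, $P(\Omega_0^c)=O(t^2)=o(\theta)$. On $\Omega_0$, the numbers
\[
q_i=\eps h_0+\eps^2h_0'S_{i-1},\qquad i\le n,
\]
satisfy $|q_i|\le2H\sqrt t\le1/2$. Given $\mathcal F_0$, on $\Omega_0$, let $\tilde P$ be the law on $\{\pm1\}^n$ with density $\Lambda=\prod_{i\le n}(1+s_iq_i)$ with respect to $P^0$.

The relative entropy of a sign with mean $m$ with respect to a sign with mean $q$ is at most $(m-q)^2/(1-q^2)$. Consider the conditional law of $(s_1,\dots,s_{\tau\wedge n})$ given $\mathcal F_0$, and its relative entropy with respect to the corresponding law under $\tilde P$. By the chain rule, the integral of this entropy over $\Omega_0$ is at most
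\[
\frac43\sum_{i\le n}\E\bigl[(m_i-q_i)^2;\tau\ge i\bigr]\le\frac43\sum_{i\le n}P(\tau\ge i)^{1/2}\|m_i-q_i\|_4^2=o(\delta^2J^2).
\]
The last step uses Lemma \ref{lem:filter} and \eqref{tail}. By Pinsker's inequality, the total variation distance between the two stopped laws, integrated over $\Omega_0$, is $o(\theta)$.

\emph{Step 3: expansion of $\Lambda$.} Freeze $h_0$ and $h_0'$ on $\Omega_0$, and measure errors in $L^p(P^0)$. We have
\[
\sum_{i\le n} s_iq_i=\eps h_0S_n+\tfrac12\eps^2h_0'(S_n^2-n),\qquad \sum_{i\le n} q_i^2=n\eps^2h_0^2+O(H^2t^{3/2}),
\]
and $\sum_{i\le n}|q_i|^3=O(H^3t^{3/2})$. Hence
\[
y:=\log\Lambda=\eps h_0S_n+\tfrac12\eps^2\bigl(h_0'(S_n^2-n)-nh_0^2\bigr)+O(H^3t^{3/2}).
\]
Thus $y=O(H\sqrt t)$ and $y^2=\eps^2h_0^2S_n^2+O(H^3t^{3/2})$. For small $t$ we also have $e^y\le\exp(\sum s_iq_i)\le C\exp(S_n^2/(8n))$, which is bounded in $L^2(P^0)$. Since $|e^y-1-y-y^2/2|\le|y|^3(1+e^y)$ and $\eps^2/2=\delta/\pi$,
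\begin{equation}\label{dens}
\Lambda=1+\eps h_0S_n+\frac\delta\pi\kappa(\bX_0)(S_n^2-n)+O(H^3t^{3/2})\qquad\text{in }L^1(P^0).
\end{equation}
Both $S_i$ and $S_i^2-i$ are $P^0$-martingales. So the density of the stopped sequence has the same expansion, with $n$ replaced by $\tau\wedge n$. The expected error is $O(t^{3/2})=O(\theta^{9/8})$.

\emph{Step 4: from signs to runs.} Each $\ell\in\N^J$ arises from exactly two sequences $(s_1,\dots,s_\tau)$, and they are negatives of each other. Each has $P^0$-probability $2^{-|\ell|-1}$ and satisfies $S_\tau^2-\tau=Q(\ell)$. The terms linear in $S_\tau$ therefore cancel.

By Wald's identity, $\E^0|S_\tau^2-\tau|\le2\E^0\tau\le6J$. So the contribution of $\Omega_0^c$ to \eqref{main} is $o(\theta)$. Steps 2 and 3 now bound the sum in \eqref{main} over $|\ell|<n$, and Step 1 bounds the rest. This proves \eqref{main}. Since $P(R_J=\infty)=O(\delta^2)$, \eqref{tv} follows.

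Without (D), run the same argument with $h_0'$ replaced by $0$, using the first part of Lemma \ref{lem:filter}. Step 2 then gives $O(\theta)$. This proves (a) under (G) for small $\theta$, and for other $\theta$ it is trivial.

\emph{Step 5: localization.} Let $\|\bX_0\|\le R$ and drop (G). Choose a smooth map $\chi\colon\R^d\to\R^d$ that is bounded together with its derivatives and is the identity on the ball of radius $R+1$. The SDE with coefficients $\bF\circ\chi$ and $\bA\circ\chi$ satisfies (L) and (G), and it has the same $h$ near $\bX_0$. Its solution agrees with $\bX$ until it leaves the ball, which happens before time $t$ with probability $O(t^2)$. By Step 1, the first $J$ runs of the two processes agree with probability $1-o(\theta)$. So (a), \eqref{main} and \eqref{tv} carry over. For arbitrary $\bX_0$, condition on $\|\bX_0\|\le R$, apply (a), and let $R\to\infty$. This gives the first assertion of the theorem.

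\emph{Step 6: constants.} For $J=1$ we have $Q(\ell)=\ell(\ell-3)$, so $c_1=3$. The geometric law has mean $2$ and variance $2$. Hence, under $P^0$, $Q/J$ converges in law to $2(Z^2-1)$ with $Z$ standard normal, and it is bounded in $L^2$. Thus $c_J\to2\E|Z^2-1|=8/\sqrt{2\pi e}$. Each $c_J$ is positive, so $\inf_J c_J>0$. The last assertion follows from \eqref{tv}, because $d_J(\delta)$ is nondecreasing in $J$.
\end{proof}

For the mean run length put
\[
\bar s_N=\frac1N\sum_{n=1}^{N-1}s_ns_{n+1},\qquad\zeta_N=\frac1{\sqrt N}\sum_{n=1}^{N-1}s_n(s_{n+1}-f_{n+1}).
\]
If no increment vanishes, then
\begin{equation}\label{Ls}
1/L_{N,\delta}=\tfrac12\bigl(1-\bar s_N+1/N\bigr).
\end{equation}
The summands of $\zeta_N$ are bounded martingale differences with conditional variances $1-f_{n+1}^2$. By the martingale central limit theorem \cite[Corollary 3.1]{HH80}, $\zeta_N\Rightarrow\mathcal N(0,1)$ whenever $N\to\infty$ and $\max_{n\le N}\|f_n\|_2\to0$.

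\begin{proof}[Proof of Theorem \ref{thm:mean}]
In (a), the path stays in a large ball up to time $N\delta$ with probability close to $1$. Modifying the coefficients as in Step 5 and replacing $\bX_0$ by $\chi(\bX_0)$, we may assume that (G), and hence the uniform estimates of Lemma \ref{lem:one}, hold on the whole time interval in question. In (b), the Markov property and stationarity extend these estimates to all $i$.

With $h_n=h(\bX_{n\delta})$,
\[
s_ns_{n+1}=s_n(s_{n+1}-f_{n+1})+\eps\bigl(s_nh_n-\E_{n-1}[s_nh_n]\bigr)+\eps\,\E_{n-1}[s_nh_n]+s_n\rho_{n+1}.
\]
The second terms are martingale differences of size $O_*(\sqrt\delta)$. They contribute $O(\sqrt{\delta/N})$ to $\bar s_N$ in $L^2$. Moreover,
\[
\E_{n-1}[s_nh_n]=h_{n-1}f_n+\E_{n-1}[s_n(h_n-h_{n-1})]=O_*(\sqrt\delta).
\]
Thus $\bar s_N=\zeta_N/\sqrt N+O_P(\delta+\sqrt{\delta/N})$, and (a) follows from \eqref{Ls}.

In (b), \eqref{taylor}, \eqref{rho} and \eqref{sW} give $\E_0[s_1h_1]=\eps\kappa(\bX_0)+o_*(\sqrt\delta)$. Also $\rho_1=o_*(\delta)$. By the Markov property and stationarity, the laws of $\E_{n-1}[s_nh_n]-\eps\kappa(\bX_{(n-1)\delta})$ and of $\rho_n$ do not depend on $n$. Hence
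\begin{equation}\label{L1}
\E\bigl|\bar s_N-\zeta_N/\sqrt N-\eps^2K_{N,\delta}\bigr|=o(\delta+N^{-1/2}),
\end{equation}
and \eqref{Ls} gives the stated expansion.

Now let the solution be ergodic. We show that \eqref{L1} holds with $K$ in place of $K_{N,\delta}$. Passing to subsequences, we may assume that $N\delta$ is bounded or tends to infinity. In the first case $\delta=o(N^{-1/2})$, and there is nothing to prove. In the second case, the $L^1$ distance between $K_{N,\delta}$ and $(N\delta)^{-1}\int_0^{N\delta}\kappa(\bX_t)\dd t$ is at most $\sup_{t\le\delta}\E|\kappa(\bX_t)-\kappa(\bX_0)|$. This tends to $0$, as one sees by approximating $\kappa$ by bounded continuous functions in $L^1$ of the stationary law. So $K_{N,\delta}\to K$ in $L^1$ by the ergodic theorem.

The criterion $N\delta^2\to0$ is now immediate. For the expansion of $L_\delta$, choose $N\ge\delta^{-3}$ so large that $\E|1/L_{N,\delta}-1/L_\delta|\le\delta^2$.
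\end{proof}

We turn to the scalar periodic setting, and write $\|\cdot\|$ for the norm of $L^2(0,1)$. Let $\hat P_x$ be the law of the solution with $F=0$ started at $x$. It is reversible with respect to $a(x)\dd x$, where $a=A^{-2}$. In the bi-Lipschitz coordinate $z=\int_0^xa$ its generator is $\frac12\partial_z(a\,\partial_z)$. Aronson's Gaussian bounds for uniformly elliptic operators in divergence form \cite{Aro67} therefore show that it has a positive transition density with
\begin{equation}\label{aronson}
p_t(x,y)\le Ct^{-1/2}e^{-c_0(x-y)^2/t},\qquad t>0 .
\end{equation}
Define
\[
\hat f_t(x)=\hat\E_x\sgn(X_t-x),\qquad\Theta(t)=\|\hat f_t\| .
\]
The next lemma recovers the regularity of $A$ from $\Theta$. It uses the classical representation of the resolvent by the monotone solutions of a second order equation \cite[Chapter 4]{IM65}.

\begin{lemma}\label{lem:besov}
We have $\Theta(t)\to0$ as $t\to0$. For $\beta\in(0,1]$, $\Theta(t)=O(t^{\beta/2})$ if and only if $\omega(y)=O(y^\beta)$. For $\beta<1$ the same holds with $o$ in place of $O$.
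\end{lemma}

\begin{proof}
\emph{From $\omega$ to $\Theta$.} Apply It\^o's formula to $u(r,y)=2\Phi\bigl((y-x)/(A(x)\sqrt{t-r})\bigr)-1$. This gives
\[
\hat f_t(x)=\frac12\int_0^t\int_\R p_r(x,y)\bigl(A(y)^2-A(x)^2\bigr)u_{yy}(r,y)\,\dd y\,\dd r,
\]
where absolute convergence follows from the next estimates. Put $z=y-x$. After decreasing $c_0$, we have $|u_{yy}|\le C|z|(t-r)^{-3/2}e^{-c_0z^2/(t-r)}$. Convolving the heat kernel with the Brownian first passage density gives
\[
\int_0^tr^{-1/2}e^{-c_0z^2/r}\,|z|(t-r)^{-3/2}e^{-c_0z^2/(t-r)}\dd r=\sqrt{\pi/c_0}\;t^{-1/2}e^{-4c_0z^2/t}.
\]
By \eqref{aronson} and Minkowski's inequality,
\[
\Theta(t)\le C\int_0^\infty\omega(\sqrt t\,z)\,e^{-4c_0z^2}\dd z .
\]
Since $\omega$ is bounded and $\omega(y)\to0$, this proves the first claim and the ``if'' parts.

\emph{From $\Theta$ to $\omega$.} For $\lambda\ge1$ consider the Riccati equations
\[
u_+'=\lambda^2a-u_+^2,\qquad u_-'=u_-^2-\lambda^2a .
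\]
The interval $[\lambda/\sup A,\lambda/\inf A]$ is invariant for the first equation forward in $x$, and for the second backward in $x$. So each period map has a fixed point, and there are periodic solutions $u_\pm$ with values in this interval.

The functions $\psi_\pm=\exp(\pm\int_0^xu_\pm)$ solve $\psi''=\lambda^2a\psi$. Their Wronskian is the constant $\mathcal W=v\psi_+\psi_-$, where $v=u_++u_-$. At an independent exponential time of rate $\lambda^2/2$, the process started at $x$ has the density
\[
y\mapsto\lambda^2a(y)\,\psi_+(x\wedge y)\,\psi_-(x\vee y)/\mathcal W .
\]
Its mass to the right of $x$ is $-\psi_+(x)\psi_-'(x)/\mathcal W=u_-(x)/v(x)$. Consequently
\[
\bar f:=\frac{u_--u_+}{v}=\int_0^\infty e^{-t}\hat f_{2t/\lambda^2}\,\dd t,\qquad\|\bar f\|\le\int_0^\infty e^{-t}\,\Theta(2t/\lambda^2)\,\dd t .
\]
Since $\Theta\le1$, the bound $\Theta(t)=O(t^{\beta/2})$ gives $\|\bar f\|=O(\lambda^{-\beta})$, and likewise with $o$.

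The sum and the difference of the Riccati equations read
\begin{equation}\label{ric}
v'=v^2\bar f,\qquad 2\lambda^2a=\tfrac12v^2+\tfrac12v^2\bar f^2-(v\bar f)' .
\end{equation}
Let $\Pi_\lambda$ be the projection onto the Fourier modes $\lambda\le|k|<2\lambda$. Using $v\le C\lambda$ and $|\bar f|\le1$, we get
\[
\|\Pi_\lambda v^2\|\le\frac C\lambda\|v^3\bar f\|,\qquad\|v^2\bar f^2\|\le C\lambda^2\|\bar f\|,\qquad\|\Pi_\lambda(v\bar f)'\|\le C\lambda\|v\bar f\|.
\]
Each of these is at most $C\lambda^2\|\bar f\|$, so $\|\Pi_\lambda a\|\le C\|\bar f\|$. By Parseval's identity,
\[
\omega(y)^2\le C\|a(\cdot+y)-a\|^2\le C\sum_{j\ge0}\min(1,4^jy^2)\,\|\Pi_{2^j}a\|^2 .
\]
For $\beta<1$ this is $O(y^{2\beta})$, respectively $o(y^{2\beta})$.

For $\beta=1$ we have $\|\bar f\|\le C/\lambda$. Then \eqref{ric} shows that $v^2/(4\lambda^2)$ is bounded in the periodic Sobolev space $H^1$ and converges to $a$ in distributions as $\lambda\to\infty$. So $a\in H^1$, and $\omega(y)=O(y)$.
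\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rough}]
Let $\hat P$ be the law of the driftless solution started from $\hat\mu(\dd x)\propto a(x)\dd x$ on $[0,1)$. By Girsanov's theorem, $P$ and $\hat P$ are equivalent on bounded time intervals. So under $P$, too, the transition densities are positive. Hence no increment vanishes, and the skeleton chains modulo $1$ are ergodic. By \eqref{Ls},
\[
L_\delta=\frac{2}{1-\E[s_1s_2]} .
\]
Let $f^+(X_0)$ and $f^-(X_\delta)$ be the conditional expectations of $s_1$ given $X_0$ modulo $1$ and given $X_\delta$ modulo $1$, respectively. By the Markov property, $\E[s_1s_2]=\int f^+f^-\dd\mu$. Write $\hat f=\hat f_\delta$ and $\Theta=\Theta(\delta)$. Both $\mu$ and $\hat\mu$ have densities that are bounded above and away from zero.

The function $\tilde w=\dd\mu/\dd\hat\mu$ is a multiple of $w$, hence Lipschitz. On the time interval $[0,\delta]$, $\dd P/\dd\hat P$ is $\tilde w(X_0)$ times a stochastic exponential with bounded integrand. It therefore differs from each of $\tilde w(X_0)$ and $\tilde w(X_\delta)$ by $O(\sqrt\delta)$ in $L^2(\hat P)$. For periodic $\varphi$, reversibility under $\hat P$ gives
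\[
\E[s_1\varphi(X_\delta)]=\hat\E[s_1(\tilde w\varphi)(X_\delta)]+O(\sqrt\delta\|\varphi\|)=-\int\hat f\varphi\,\dd\mu+O(\sqrt\delta\|\varphi\|).
\]
So $\|f^-+\hat f\|=O(\sqrt\delta)$. In the same way $\|f^+-\hat f\|=O(\sqrt\delta)$. Thus
\begin{equation}\label{prod}
\int|f^+f^-+\hat f^2|\,\dd\mu\le C(\sqrt\delta\,\Theta+\delta).
\end{equation}
It follows that $|\E[s_1s_2]|+\delta$ and $\Theta^2+\delta$ are comparable. Now (a) follows from Lemma~\ref{lem:besov}.

For (b) we use a forward--backward martingale decomposition in the spirit of Lyons and Zheng \cite{LZ88}:
\[
s_ns_{n+1}=s_n\bigl(s_{n+1}-f^+(X_{n\delta})\bigr)+\bigl(s_n-f^-(X_{n\delta})\bigr)f^+(X_{n\delta})+(f^+f^-)(X_{n\delta}).
\]
The $n$-th middle term has conditional mean zero given the path modulo $1$ from time $n\delta$ on. All later middle terms are functions of that path. So the middle terms are orthogonal, and their variances are at most $C\|f^+\|^2\to0$. By \eqref{prod} and $N\delta\le t_*$,
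\[
\sqrt N\,\bar s_N=\zeta_N-\Xi_N+o_P(1),\qquad \Xi_N=\frac1{\sqrt N}\sum_{n=1}^{N-1}\hat f(X_{n\delta})^2\ge0,
\]
and $\zeta_N\Rightarrow\mathcal N(0,1)$. By \eqref{Ls}, the central limit theorem in (b) is equivalent to $\zeta_N-\Xi_N\Rightarrow\mathcal N(0,1)$.

This in turn is equivalent to $\Xi_N\to0$ in probability. One direction is clear. For the other, the nonnegative variable $\arctan\zeta_N-\arctan(\zeta_N-\Xi_N)$ has mean tending to $0$, and $(\zeta_N)$ is tight. By equivalence on $[0,t_*]$, it does not matter whether this convergence in probability refers to $P$ or to $\hat P$.

The mean $\hat\E\,\Xi_N$ is comparable to $\Theta^2/\sqrt\delta$. If $\omega(y)=o(\sqrt y)$, this tends to $0$ by Lemma \ref{lem:besov}, and the central limit theorem holds.

Conversely, \eqref{aronson} gives $\hat\E_x\hat f(X_{k\delta})^2\le C(k\delta)^{-1/2}\Theta^2$ for $1\le k\le N$. Summing over $k$ and using $|\hat f|\le1$, we obtain
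\[
\hat\E\,\Xi_N^2\le C(\Theta^2+\Theta^4/\delta)\le C\bigl(\Theta^2+(\hat\E\,\Xi_N)^2\bigr).
\]
Suppose that $\hat\E\,\Xi_N$ stays away from $0$ along a subsequence. Then the Paley--Zygmund inequality bounds $\hat P(\Xi_N\ge\frac12\hat\E\,\Xi_N)$ away from $0$, so $\Xi_N$ does not tend to $0$ in probability. Hence the central limit theorem forces $\Theta(\delta)=o(\delta^{1/4})$, and Lemma \ref{lem:besov} gives $\omega(y)=o(\sqrt y)$.
\end{proof}

\section{Consequences for the estimation method}\label{sec:est}

The method of \cite{LSTW26} starts from data $X_0,X_\Delta,\dots,X_{N\Delta}$ and forms the $k$ subsamples with step $k\Delta$. Its indicator is $L(k)=(N+1-k)/M(k)$, where $M(k)$ is the total number of runs in these subsamples. It then looks for a range of $k$ on which $L(k)$ stays close to $2$. We can now describe this indicator for data that come from the model.

\begin{corollary}
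Assume (L), (G) and (D), and let the solution be stationary and ergodic. If $k\Delta\to0$ and $N/k\to\infty$, then
\[
L(k)=2+\frac{4K}{\pi}\,k\Delta+O_P\bigl(\sqrt{k/N}\bigr)+o_P(k\Delta).
\]
\end{corollary}

\begin{proof}
The number $1/L(k)$ is a convex combination, with deterministic weights, of the reciprocal mean run lengths of the subsamples. Each subsample is stationary, has step $\delta=k\Delta$, and has at least $N/k-2$ increments. Apply \eqref{Ls} and \eqref{L1}, with $K$ in place of $K_{N,\delta}$, to each of them. Since $\E\zeta_N^2\le1$, this gives
\[
\E\bigl|1/L(k)-1/2+Kk\Delta/\pi\bigr|\le C\sqrt{k/N}+o(k\Delta),
\]
and the claim follows.
\end{proof}

So even under the exact model, the indicator moves away from $2$ linearly in the effective step size when $K\neq0$. This deviation dominates the sampling error once $k\Delta$ is large compared with the inverse observation time $1/(N\Delta)$. For a single subsample with $n$ increments, $n\to\infty$ and $n\delta^2\to0$, Theorem \ref{thm:mean} gives the acceptance region $|L_{n,\delta}-2|\le2z_{1-\alpha/2}/\sqrt n$ of asymptotic level $\alpha$, where $z_{1-\alpha/2}$ is the normal quantile.

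\section{Application to fiber lay-down processes}\label{sec:fiber}

The fiber lay-down model of \cite{GKMW07}, to which the method is applied in \cite{LSTW26}, is
\[
\dd\boldsymbol\xi_t=\bigl(\boldsymbol\tau(\alpha_t)+v\be_1\bigr)\dd t,\qquad
\dd\alpha_t=-\nabla V(\boldsymbol\xi_t)\cdot\boldsymbol\tau^\perp(\alpha_t)\,\dd t+A\,\dd W_t .
\]
Here $\boldsymbol\tau=(\cos\alpha,\sin\alpha)$, $\boldsymbol\tau^\perp=\partial_\alpha\boldsymbol\tau$, $\be_1=(1,0)$, and $V(\boldsymbol\xi)=\frac12\boldsymbol\xi^\top\mathbf C^{-1}\boldsymbol\xi$ with $\mathbf C$ positive definite. The observed component is the unwrapped angle $\alpha$, and stationarity is understood modulo $2\pi$ in $\alpha$.

Consider a stationary solution for which $\boldsymbol\xi_0$ has all moments. Then (L), (G) and (D) hold. We have $D=A\partial_\alpha$, and
\[
\kappa=A^{-2}(\nabla V\cdot\boldsymbol\tau^\perp)^2+\nabla V\cdot\boldsymbol\tau .
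\]
Since $\E V(\boldsymbol\xi_t)$ is constant, $\E[\nabla V\cdot(\boldsymbol\tau+v\be_1)]=0$. Therefore
\[
K=A^{-2}\,\E(\nabla V\cdot\boldsymbol\tau^\perp)^2-v\,\E\,\partial_1V .
\]
For a belt at rest, $v=0$, the invariant law is proportional to $e^{-V}\dd\boldsymbol\xi\,\dd\alpha$, and the skeleton chains are ergodic, see \cite[Section 4.1]{LSTW26}. Then $K=\operatorname{tr}(\mathbf C^{-1})/(2A^2)$, and
\[
L_\delta=2+\frac{2\operatorname{tr}(\mathbf C^{-1})}{\pi A^2}\,\delta+o(\delta).
\]
In this model the mean run length thus approaches $2$ from above, and the deviation is larger when the noise is weaker.

\section{Conclusion and outlook}

The geometric law of monotone runs extends to SDEs with multiplicative noise. For regular coefficients, one constant $K$ determines the first correction, both to the joint law of the runs and to their mean. When $K\ne0$, the geometric approximation covers exactly $o(1/\delta)$ runs. If the solution is also ergodic, the central limit theorem centered at $2$ covers exactly $o(1/\delta^2)$ increments.

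The regularity criterion of Theorem \ref{thm:rough} is proved only for scalar periodic equations, and its analogue in higher dimensions remains open. All results here concern data generated by \eqref{sde}. They do not establish the consistency of the selection algorithm of \cite{LSTW26} for multiscale data.

\begin{thebibliography}{GKMW07}
\bibitem[Aro67]{Aro67} D.~G. Aronson. Bounds for the fundamental solution of a parabolic equation. \emph{Bull. Amer. Math. Soc.}, 73:890--896, 1967.
\bibitem[Ban19]{Ban19} C. Bandt. Order patterns, their variation and change points in financial time series and Brownian motion. arXiv:1910.09978, 2019.
\bibitem[BMS25]{BMS25} A. Betken, G. Micali, and J. Schmidt-Hieber. Ordinal patterns based change points detection. arXiv:2502.03099, 2025.
\bibitem[BS11]{BS11} J.-M. Bardet and D. Surgailis. Measuring the roughness of random paths by increment ratios. \emph{Bernoulli}, 17:749--780, 2011.
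\bibitem[EFGR19]{EFGR19} O. El Euch, M. Fukasawa, J. Gatheral, and M. Rosenbaum. Short-term at-the-money asymptotics under stochastic volatility models. \emph{SIAM J. Financial Math.}, 10:491--511, 2019.
\bibitem[Fuk26]{Fuk26} M. Fukasawa. Short-maturity skew stickiness ratio under local volatility. arXiv:2609.11586, 2026.
\bibitem[GKMW07]{GKMW07} T. G\"otz, A. Klar, N. Marheineke, and R. Wegener. A stochastic model and associated Fokker--Planck equation for the fiber lay-down process in nonwoven production processes. \emph{SIAM J. Appl. Math.}, 67:1704--1717, 2007.
\bibitem[GKPS15]{GKPS15} S. Gerhold, M. Kleinert, P. Porkert, and M. Shkolnikov. Small time central limit theorems for semimartingales with applications. \emph{Stochastics}, 87:723--746, 2015.
\bibitem[HH80]{HH80} P. Hall and C.~C. Heyde. \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.
\bibitem[IM65]{IM65} K. It\^o and H.~P. McKean. \emph{Diffusion Processes and Their Sample Paths}. Springer, 1965.
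\bibitem[JP12]{JP12} J. Jacod and P. Protter. \emph{Discretization of Processes}. Springer, 2012.
\bibitem[KS91]{KS91} I. Karatzas and S.~E. Shreve. \emph{Brownian Motion and Stochastic Calculus}. Springer, 2nd edition, 1991.
\bibitem[LSTW26]{LSTW26} F. Lindner, A. Schmei\ss{}er, F. Trolldenier, and R. Wegener. Data-driven subsampling rates for diffusion parameter estimation of SDEs. arXiv:2606.13615, 2026.
\bibitem[LZ88]{LZ88} T.~J. Lyons and W.~A. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. \emph{Ast\'erisque}, 157--158:249--271, 1988.
\bibitem[PS07]{PS07} G.~A. Pavliotis and A.~M. Stuart. Parameter estimation for multiscale diffusions. \emph{J. Stat. Phys.}, 127:741--781, 2007.
\end{thebibliography}
\end{document}
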